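# Policy search in linearly-solvable MDPs is hard even with perfect features and rapid mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linearly-solvable MDPs are intractable even when the model is known, the optimal cost-to-go is exactly linear in given features, and every policy parameterized by those features mixes rapidly. Obtaining 1% of the possible improvement over the passive dynamics is NP-hard under randomized reductions. If the cost is given by an oracle and the randomized exponential time hypothesis holds, exhaustive search over the parameters is optimal up to logarithmic factors in the exponent. In continuous time we find a sharp boundary: when Fisher information is bounded below and grows at most like $|\mathbf w|^\alpha$, global optimization takes polynomial time for every $\alpha<1$ and is NP-hard for $\alpha=1$.

## 1 Introduction

Todorov [17] showed that policy gradients in linearly-solvable MDPs (LMDPs) need only features over the state space, and left scaling to large problems open. There are good reasons to expect a positive answer. The Bellman equation is a Perron eigenvalue problem, which for well-conditioned tabular models takes nearly linear time [3]. Any features that represent the optimal cost-to-go also represent the optimal policy. Traditional MDPs with linear optimal values are computationally hard [10, 11], but in finite-horizon problems a KL control cost removes this hardness under a per-step coverage condition [7]. For average-cost problems, the usual substitute for a finite horizon is rapid mixing of all policies. Existing global guarantees for policy optimization also require the features to fit the values or advantages of every policy visited [1, 2, 12]. Can this requirement be dropped in LMDPs?

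We prove that it cannot, unless NP = RP (Theorem 1), and that the required time is essentially exponential in the number of features (Theorem 2). These lower bounds apply to all algorithms. For controlled diffusions we show that tractability depends on the growth of the Fisher information derived in [17]. Sublinear growth allows efficient global optimization despite spurious local minima (Theorem 3), and linear growth does not (Theorem 4). Section 2 treats discrete problems and Section 3 continuous ones.

## 2 Discrete problems

As in [10], the optimal parameters will encode a satisfying assignment of a formula. The new difficulty is mixing. If all policies are to mix, many transitions must be available at every state, and the Bellman equation at that state then tends to disclose the parameters. We choose the passive dynamics so that these disclosures cancel exactly. We give the construction first and state the results in Sections 2.6 and 2.7.

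### 2.1 Background and problem statement

An LMDP on a finite state space has irreducible passive dynamics $p(x'|x)$ and a state cost $q(x)$. A policy $\pi$ pays $q(x)+D_{\rm KL}(\pi(\cdot|x)\|p(\cdot|x))$ per step. The optimal average cost and differential cost-to-go satisfy

$$c^*+v^*(x)=q(x)-\log\sum_{x'}p(x'|x)\exp(-v^*(x')).\tag{1}$$

By the Perron–Frobenius theorem, (1) determines $c^*$, and determines $v^*$ up to a constant. Given features $\mathbf f(x)\in\mathbb R^d$, the policies of [17] are

$$\pi_{\mathbf w}(x'|x)\propto p(x'|x)\exp(-\mathbf w^{\mathsf T}\mathbf f(x')).\tag{2}$$

Write $\mu_{\mathbf w}$ for the stationary density and $c(\mathbf w)$ for the average cost. We call the problem **$M$-benign** if:

1. States have at most $M$ bits, $d\le M$, $|q|\le1$, $\|\mathbf f\|_\infty\le M$, and every nonzero $p(x'|x)$ is at least $1/M$.
2. $v^*=\mathbf w^{*\mathsf T}\mathbf f$ for some $\|\mathbf w^*\|_\infty\le M$.
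3. For **every** $\mathbf w\in\mathbb R^d$ and every initial state, the chain $\pi_{\mathbf w}$ is within $1/4$ of $\mu_{\mathbf w}$ in total variation after $M$ steps.

Unless stated otherwise, the algorithm receives the whole model. This is a circuit of size at most $M$ which, given $x$, outputs $\mathbf f(x)$, $\exp q(x)$ and the nonzero $p(\cdot|x)$ as rational numbers.

### 2.2 Signed marginals

A *block system* consists of Boolean variables and a list of nonempty sets of them, called blocks. Each block has at most $l$ variables and a nonempty set of allowed assignments, called patterns. Put $k=2^l$. A *solution* is an assignment $s$ of all variables whose restriction to every block is a pattern.

Consider vectors $y$ with one real entry for each pattern of each block, viewed as one signed measure per block. Let $Y$ be the subspace in which any two blocks have the same marginal on their common variables. In particular all blocks have the same total mass, denoted $m(y)$. For a set $V$ contained in a block, the marginal $y_V$ is well defined. These are consistency equations of Sherali–Adams type [15], without nonnegativity. The indicator vector $1_s$ of a solution lies in $Y$ and has mass 1.

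Call $y\in Y$ a **$\gamma$-witness** if $\|y\|_\infty=1$, $m(y)\le\gamma$, and each block has at most one entry below $-\gamma$. The pattern carrying such an entry is *marked*. For each variable $j$ put $u_j=-\min_\beta y_{\{j\}}(\beta)$.

**Lemma 1.** *Let $y$ be a $\gamma$-witness with $\gamma\le1/(2lk)$.*

*(a) If $y_V(\beta)<-k\gamma$, every block containing $V$ has a marked pattern, and that pattern restricts to $\beta$.*

*(b) Some variable has $u_j\ge1/(2l)$.*

*(c) If $u_j>2k\gamma$, all blocks containing $j$ have marked patterns, and these agree wherever they overlap.*

**Proof:** (a) The number $y_V(\beta)$ is a sum of at most $k$ entries of the block, so one of them is below $-\gamma$.

(b) Take a block containing an entry $\pm1$, and let it have $l'$ variables. Since $m(y)\le\gamma$, it has a marked pattern $a$ with $y(a)=-t$ and $t\ge1-k\gamma$. For $b\ne a$, the numbers $y(b)+\gamma$ are nonnegative and sum to at most $t+k\gamma$. Each such $b$ agrees with $a$ in at most $l'-1$ variables. Summing over the variables of the block,

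$$\sum_j y_{\{j\}}(a_j)\le-l't+(l'-1)(t+k\gamma)\le-1+lk\gamma\le-\tfrac12 .$$

(c) If $i$ and $j$ lie in a common block, some entry of $y_{\{i,j\}}$ is at most $-u_j/2$. Apply (a). ∎

Given a 3-CNF formula, define its *dense system* as follows. For each clause and each variable $j$, one block contains $j$ and the variables of the clause. Its patterns are the assignments that satisfy the clause. Here $l=4$ and $k=16$.

**Lemma 2.** *From a $(1/300)$-witness of the dense system one can compute a satisfying assignment in polynomial time.*

**Proof:** Lemma 1(b) gives $j$ with $u_j\ge1/8>2k\gamma$. By Lemma 1(c), the marked patterns of the blocks containing $j$ fit together into one assignment. These blocks cover every clause. ∎

### 2.3 Choosing rates that cancel

The next lemma is a Lipschitz and computable form of Farkas' alternative. We state it generally because Section 3 uses it again.

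Let $Y\subset\mathbb R^D$ be a subspace with a linear functional $m$. Let $g_e(z)\in\mathbb R^D$, for $e\in E$, be polynomials of constant degree in $z\in[-1,1]^{D'}$. Let $0<\sigma<1$, and let all data be rational. Suppose $Q$ bounds the description length, $D$, $D'$, $|E|$ and $1/\sigma$, and that

$$|m(y)|\le Q\|y\|_\infty,\qquad \|g_e(z)\|_1\le Q,\qquad \|g_e(z)-g_e(z')\|_1\le Q\|z-z'\|_\infty .$$

An *obstruction at $z$* is a vector $y\in Y$ with $\|y\|_\infty=1$, $m(y)\le\sigma$ and $\langle y,g_e(z)\rangle\ge-\sigma$ for all $e$.

**Lemma 3.** *There are numbers $1\le\kappa\le P=\mathrm{poly}(Q)$ and a map $r:[-1,1]^{D'}\to[1,P]^E$, which is $P$-Lipschitz in the sup norms, with the following property. Given rational $z$, a polynomial-time algorithm computes $r(z)$ exactly. Either it also reports an obstruction at $z$, or*

$$\sum_e r_e(z)\langle y,g_e(z)\rangle=\kappa\, m(y)\quad\text{for all }y\in Y.\tag{3}$$

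**Proof:** Take a cubic grid of mesh $\eta=1/\mathrm{poly}(Q)$, with $Q\eta\le\sigma/4$. Call a grid point $\zeta$ *bad* if some $y\in Y$ has $\|y\|_\infty=1$, $m(y)\le\sigma$ and $\langle y,g_e(\zeta)\rangle\ge-\sigma/2$ for all $e$. Fixing in turn each coordinate of $y$ to $\pm1$, we can decide this and find $y$ with $2D$ linear programs. Such a $y$ is an obstruction at every $z$ within $\eta$ of $\zeta$.

Let $\zeta$ be good, and put $\kappa=2Q^2/\sigma$ and $P_0=2(\kappa Q+2Q^2)/\sigma$. We claim that (3) at $\zeta$ has a solution $r^\zeta\in[2,2+P_0]^E$. By the separating hyperplane theorem, it suffices to check for $\|y\|_\infty=1$ that

$$\kappa\, m(y)\le2\sum_e\langle y,g_e(\zeta)\rangle+P_0\sum_e\max(0,\langle y,g_e(\zeta)\rangle).$$

The first term on the right is at least $-2Q^2$, which settles the case $m(y)<-\sigma$. Otherwise $m(-y)\le\sigma$. Since $\zeta$ is good, some $\langle y,g_e(\zeta)\rangle$ then exceeds $\sigma/2$, and the right side is at least $\kappa Q$. This proves the claim. Fix $r^\zeta$ by a deterministic linear programming algorithm.

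We next extend this solution to nearby $z$. Write (3) as $A(z)r=b$, where the columns of $A(z)$ are the projections of the $g_e(z)$ on $Y$. For any $y\in Y$, one of $\pm y$ has nonpositive mass. Hence $\|A(z)^{\mathsf T}y\|_\infty\ge(\sigma/4)\|y\|_\infty$ within distance $\eta$ of $\zeta$. In that region $A(z)$ maps onto $Y$, and its pseudoinverse has norm and Lipschitz constant $\mathrm{poly}(Q)$, independently of $\eta$. Therefore

$$r^\zeta(z)=r^\zeta+A(z)^+\big(A(\zeta)-A(z)\big)r^\zeta$$

solves (3) exactly, and is within 1 of $r^\zeta$ if $\eta$ is small enough. For bad $\zeta$, let $r^\zeta(z)$ be the all-ones vector.

Finally, triangulate each grid cell by the order of the fractional coordinates. Let $r(z)$ be the average of the $r^\zeta(z)$, weighted by the barycentric coordinates of $z$. At most $D'+1$ weights are nonzero, they are found by sorting, and each is $(2/\eta)$-Lipschitz. If a vertex with positive weight is bad, report its obstruction. Otherwise (3) holds by linearity. ∎

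### 2.4 The LMDP

Fix a block system with $J$ blocks and constant $l$, and a number $\gamma\in(0,1)$. "Polynomial" now means polynomial in $J$ and $1/\gamma$. Put $L=\lceil5k/\gamma^2\rceil$ and $\sigma=1/L$.

Each block owns $N$ tokens, and a state places each token on a pattern of its block. Let $z_a(x)$ be the fraction of the block's tokens on pattern $a$. There is one feature per pattern:

$$f_a(x)=-Nz_a(x).$$

For each unordered pair of distinct patterns $a,b$ in one block, define

$$g_{ab}(z)=(z_b-z_a/L)\,\mathbf e_a+(z_a-z_b/L)\,\mathbf e_b ,$$

where $\mathbf e_a$ is a coordinate vector. Apply Lemma 3 to obtain rates $r_{ab}=r_{ba}$. If $x'$ arises from $x$ by moving one token from $a$ to $b$, set

$$p(x'|x)=h\,r_{ab}(z(x)).\tag{4}$$

The remaining probability stays at $x$. The rates out of a state sum to at most $\bar r=JNkP$. Section 2.5 chooses $N$ and $1/h$ polynomial, with $h\bar rL\le1/2$.

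Call $x$ *revealing* if the algorithm of Lemma 3 reports an obstruction at $z(x)$. Put

$$q_0=\log\big(1+hN(L-1)\kappa\big)\in(0,1).$$

For a solution $s$, put $\mathbf w_s=(\log L)1_s$. Let $q_s$ be the state cost for which $c^*=0$ and $v^*=\mathbf w_s^{\mathsf T}\mathbf f$ solve (1).

**Lemma 4.** *The obstruction reported at a revealing state is a $\gamma$-witness. For every solution $s$ we have $|q_s|\le1$, and $q_s(x)=q_0$ at every state that is not revealing.*

**Proof:** An obstruction $y$ satisfies $z_ay_b+z_by_a\ge-2\sigma$ for every pair in a block. Suppose two entries $y_b,y_c$ of one block are below $-\gamma$. The pair $b,c$ gives $z_b\le2\sigma/\gamma\le2\gamma/(5k)$. The most occupied pattern $a$ has $z_a\ge1/k$, so $a\ne b$. Then

$$z_ay_b+z_by_a<-\frac\gamma k+\frac{2\gamma}{5k}<-2\sigma,$$

a contradiction. Also $m(y)\le\sigma\le\gamma$, so $y$ is a $\gamma$-witness.

Substituting (4) in (1) gives

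$$\exp q_s(x)=1+hN\sum_{a\ne b}z_ar_{ab}\big(e^{w_{s,b}-w_{s,a}}-1\big)=1+hN(L-1)\sum_{\{a,b\}}r_{ab}\langle1_s,g_{ab}\rangle,$$

with both sums over pairs in a common block. The middle expression lies in $[1/2,3/2]$. At a state that is not revealing, the last sum equals $\kappa$ by (3). ∎

### 2.5 Every policy mixes rapidly

Let $\nu_{\mathbf w}$ be the density under which the tokens are independent and occupy pattern $a$ with probability proportional to $\exp(2w_a)$. The rates change by at most $P/N$ when one token moves. We use this near-reversibility through the relative entropy method [20].

**Lemma 5.** *For suitable polynomial $N$ and $1/h$, all policies $\pi_{\mathbf w}$, $\mathbf w\in\mathbb R^d$, have mixing time bounded by one polynomial. Moreover $\|\mu_{\mathbf w}-\nu_{\mathbf w}\|_{TV}\le0.01$.*

**Proof:** Put $\epsilon=1/300$, $N=\lceil4JkP^2/\epsilon^2\rceil$, $\delta=P/N$ and $\nu=\nu_{\mathbf w}$. First consider the continuous-time chain $X_t$ in which a token jumps from $a$ to $b$ at rate $r_{ab}(z)e^{w_b-w_a}$. Start it anywhere. Let $\varphi\nu$ be its law at time $t>0$, and let $H(t)$ be the KL divergence of this law from $\nu$.

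*Entropy decay.* Primes denote values at a neighbor $x'$, and sums run over ordered pairs of neighbors. The rate from $x$ to $x'$, multiplied by $\nu(x)$, is $r_{ab}(z(x))\sqrt{\nu\nu'}$. The part of $r_{ab}(z(x))$ that is symmetric in $x,x'$ is at least 1, and the antisymmetric part has magnitude at most $\delta$. With $\Delta=(\varphi'-\varphi)\log(\varphi'/\varphi)$,

$$\dot H=\sum r_{ab}\sqrt{\nu\nu'}\,\varphi\log\frac{\varphi'}{\varphi}\le\frac12\sum\sqrt{\nu\nu'}\Big(-\Delta+\delta(\varphi+\varphi')\Big|\log\frac{\varphi'}\varphi\Big|\Big).$$

We have $\varphi+\varphi'\le|\varphi'-\varphi|+2\sqrt{\varphi\varphi'}$. Since the logarithmic mean exceeds the geometric mean, also $\sqrt{\varphi\varphi'}\log^2(\varphi'/\varphi)\le\Delta$. So the term containing $\delta$ is at most

$$\delta\Delta+2\delta\sqrt\Delta\,(\varphi\varphi')^{1/4}\le\Delta/2+4\delta^2\sqrt{\varphi\varphi'}.$$

Each state has at most $JNk$ neighbors, so $\sum\sqrt{\nu\varphi\,\nu'\varphi'}\le JNk$.

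Next, $\sqrt{\nu\nu'}$ is at least $\nu(x)$ times the $\nu$-probability of the destination pattern. Thus each token contributes to $\sum\sqrt{\nu\nu'}\Delta$ at least twice the expected covariance of $\varphi$ and $\log\varphi$ given the other tokens. By Jensen's inequality this covariance dominates the conditional entropy of $\varphi$. Tensorization of entropy [4] gives $\sum\sqrt{\nu\nu'}\Delta\ge2H$. Hence

$$\dot H\le-H/2+2JkP^2/N\le-(H-\epsilon^2)/2.\tag{5}$$

*Initial entropy.* For a token on $a$, put $U=\max_bw_b-w_a$, with the maximum over its block. The jump to a maximizer contributes at most $-Ue^U\le-U^2$ to the drift of $U$. A jump that raises $U$ by $t$ contributes at most $Pte^{-t}\le P$. So

$$\tfrac{d}{dt}\mathbb EU\le-(\mathbb EU)^2+kP,$$

and $\mathbb EU\le1+\sqrt{kP}$ at time 1, regardless of $\mathbf w$. Each token contributes at most $\log k+2U$ to $-\log\nu$. Therefore $H(1)\le\mathbb E[-\log\nu(X_1)]\le5\bar r$. By (5) and Pinsker's inequality, $X_t$ is within $\epsilon$ of $\nu$ for all $t\ge t_0=1+2\log(5\bar r/\epsilon^2)$.

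*Discrete time.* Add idle events at rate $p(x|x)/h$. The state $x_n$ after the $n$-th event, idle or not, follows $\pi_{\mathbf w}$ exactly.

Jumps with $w_b\le w_a$ have total rate at most $\bar r$, and a token makes fewer than $k$ consecutive jumps of the other kind. So the expected number of jumps by time $t$ is at most $k\bar r(1+t)$. The idle events form a Poisson process of rate $1/h$ from which points are deleted at rate at most $\bar r$. Thus the number $\mathcal N(t)$ of all events satisfies

$$\mathbb E|\mathcal N(t)-t/h|\le\sqrt{t/h}+\bar rt+k\bar r(1+t).\tag{6}$$

Put $\theta=\epsilon/(8k\bar r)$. We have $x_{\lfloor t/h\rfloor}=X_t$ provided that no jump occurs in $[t-\theta,t+\theta]$ and that $\mathcal N(t-\theta)\le\lfloor t/h\rfloor\le\mathcal N(t+\theta)$. For $t$ uniform on $[t_0,2t_0]$, the first condition fails with probability at most $\epsilon$. By (6) and Markov's inequality, so does the second once $1/h$ is a large enough polynomial.

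Consequently, from every initial state, the distance of the law of $x_{\lfloor t/h\rfloor}$ from $\nu$ is at most $3\epsilon$ on average over $t$. Averaging the initial state over $\mu_{\mathbf w}$ gives $\|\mu_{\mathbf w}-\nu\|_{TV}\le3\epsilon$. Distance from $\mu_{\mathbf w}$ never increases along the chain, so it is at most $6\epsilon$ after $2t_0/h$ steps. ∎

### 2.6 Hardness of policy improvement

**Theorem 1.** *A 3-CNF formula with at most one satisfying assignment can be converted in polynomial time into an $M$-benign LMDP and a number $q_0\ge1/M$, with $M$ polynomial in the size of the formula, such that:*

1. *If the formula is unsatisfiable, then $c^*=q_0$.*
2. *If it is satisfiable, then $c^*=0$, and the assignment can be computed in polynomial time from any state with $q(x)\ne q_0$.*
3. *In both cases $\pi^*/p$ is bounded by an absolute constant.*

*Unless NP = RP, no randomized algorithm running in time $\mathrm{poly}(M)$ on $M$-benign problems can estimate $c^*$ to within $1/(3M)$, or find $\mathbf w$ with*

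$$c(\mathbf 0)-c(\mathbf w)\ge0.01\,\big(c(\mathbf 0)-c^*\big).\tag{7}$$

**Proof:** Apply Section 2.4 to the dense system with $\gamma=1/300$. At a state that is not revealing, the circuit outputs the cost $q_0$. At a revealing state it computes a satisfying assignment $s$ by Lemmas 4 and 2, and outputs $q_s(x)$.

If the formula is unsatisfiable, no state is revealing. Then $q\equiv q_0$, and (1) holds with $c^*=q_0$ and $\mathbf w^*=\mathbf 0$. If $s$ is the unique satisfying assignment, then $q=q_s$ everywhere by Lemma 4, so $c^*=0$ and $\mathbf w^*=\mathbf w_s$. In both cases $\pi^*/p\le2L$, and Lemma 5 shows that the problem is benign.

An estimate of $c^*$ clearly decides satisfiability. Now suppose the formula is satisfiable and the revealing states have mass at most $q_0/1000$ under both $\mu_{\mathbf 0}$ and $\mu_{\mathbf w}$. Since $|q-q_0|\le2$ and control costs are nonnegative,

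$$|c(\mathbf 0)-q_0|\le0.002\,q_0,\qquad c(\mathbf w)\ge0.998\,q_0 .$$

This contradicts (7). So, given $\mathbf w$ satisfying (7), simulating $\pi_{\mathbf 0}$ and $\pi_{\mathbf w}$ finds a revealing state in polynomial time with high probability. Finally, a randomized polynomial-time test for satisfiability of formulas with at most one solution implies NP = RP [18]. ∎

These instances defeat both algorithms of [17] in a simple way. At $\mathbf w=\mathbf 0$, equation (1) holds with average cost $q_0$ at every state that is not revealing. Until a revealing state is sampled, the passive dynamics therefore look exactly optimal, to the policy gradient and to the Gauss-Newton method alike.

Item 3 is a per-step coverage condition of the kind used in the finite-horizon algorithm of [7]. Thus a polynomial mixing time cannot play the role of a polynomial horizon.

### 2.7 Exhaustive search is nearly optimal

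Averaging (1) over $\mu_{\mathbf w}$ gives

$$c(\mathbf w)-c^*=\sum_x\mu_{\mathbf w}(x)D_{\rm KL}\big(\pi_{\mathbf w}(\cdot|x)\|\pi^*(\cdot|x)\big)\le2\max_x|(\mathbf w-\mathbf w^*)^{\mathsf T}\mathbf f(x)|.$$

So one can find an $\varepsilon$-optimal policy in time $(M/\varepsilon)^{O(d)}$ by simulating every $\mathbf w$ on a grid. This method uses $q$ only as an oracle.

The randomized exponential time hypothesis (rETH) says that bounded-error algorithms for 3-SAT need time exponential in the number of variables, or equivalently in the number of clauses [8]. We combine it with the quasi-linear PCP theorem [5], in bounded-occurrence form [14]. That theorem maps a formula of size $n_0$, in polynomial time, to a 3-CNF formula with $n=n_0\,\mathrm{polylog}\,n_0$ variables, each occurring in a bounded number of clauses. Satisfiable formulas stay satisfiable. Otherwise every assignment violates a fixed positive fraction of the new clauses.

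**Theorem 2.** *Assume rETH. There is a constant $C$ such that no randomized algorithm, given circuits for $p,\mathbf f$ and an oracle for $q$, finds an $\varepsilon$-optimal $\mathbf w$ for all $M$-benign problems in time $2^{d/\log^Cd}\,\mathrm{poly}(M/\varepsilon)$.*

**Proof:** Start with a formula produced by the PCP theorem. We build a block system with only $O(n)$ patterns.

Take a random simple bipartite graph with $2n$ variables of degree $D_0$ and $n$ parity checks of degree $2D_0$. For suitable constants $D_0,\delta_0$, with probability $1-o(1)$ every set $S$ of at most $\delta_0n$ variables touches at least $\frac34D_0|S|$ checks [16]. The resulting code has dimension at least $n$. Gaussian elimination finds $n$ positions on which codewords take all values. Identify these with the variables of the formula.

Give each formula variable $i$ a set $I_i$ of $t_1$ independent random positions. Fix a small constant $\eta>0$. Except with probability

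$$2^{3n}(1-\delta_0/2)^{t_1\eta n},$$

every set of more than $\delta_0n$ positions meets all but $\eta n$ of the $I_i$. This probability is $o(1)$ for a large constant $t_1$.

Each parity check is a block, whose patterns are the assignments of even parity. Each clause has a block containing its variables $i$ and their sets $I_i$, whose patterns are the assignments satisfying the clause. Then $l$ is constant and $d=O(n)$. If the formula is satisfiable, the system has a solution.

Conversely, let $y$ be a $\gamma$-witness. Consider a check containing a variable $j$ with $u_j>2l(k+1)\gamma$. By Lemma 1(a) it has a marked pattern $a$, and $y_{\{j\}}(a_j)=-u_j$. For each variable $i$ of the check put

$$\tau_i=\sum_{b:\,b_i\ne a_i}y(b)=m(y)-y_{\{i\}}(a_i).$$

A pattern that differs from $a$ at $j$ also differs from it somewhere else, and unmarked entries are at least $-\gamma$. Hence $\tau_j\le\sum_{i\ne j}(\tau_i+k\gamma)$. Using $m(y)\le\gamma$, some $i\ne j$ in the check has

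$$u_i\ge\frac{u_j+m(y)}{2D_0-1}-m(y)-k\gamma\ge\frac{u_j}l-(k+1)\gamma\ge\frac{u_j}{2l}.$$

This spreads as in the analysis of LP decoding [6]. Put $S_t=\{j:u_j\ge(2l)^{-t}\}$. Choose $\gamma=n^{-O(1)}$ so that $2l(k+1)\gamma<(2l)^{-t}$ for all $t\le\lceil\log_3n\rceil+2$. The set $S_1$ is nonempty by Lemma 1(b), and every check touching $S_t$ contains two variables of $S_{t+1}$. As long as $|S_{t+1}|\le\delta_0n$, counting edges gives

$$D_0|S_{t+1}|\ge\tfrac34D_0\big(|S_{t+1}|+|S_t|\big),$$

so $|S_{t+1}|\ge3|S_t|$. It follows that more than $\delta_0n$ positions have $u_j>2k\gamma$.

All but $\eta n$ of the sets $I_i$ contain such a position. For each such $i$, Lemma 1(c) shows that the blocks of all clauses containing $i$ have marked patterns that agree on $i$. These values satisfy all but an $O(\eta)$ fraction of the clauses. For small $\eta$, the existence of a witness therefore proves satisfiability.

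Now build the LMDP of Section 2.4, which has $M=\mathrm{poly}(n)$. Run the supposed algorithm with $\varepsilon=q_0/2$, answering every query with $q_0$, and then simulate the policy it returns. Accept if a revealing state is ever queried or visited.

An unsatisfiable formula has no revealing states. For a satisfiable one, the run agrees with a run on the benign instance $q_s$ until a revealing state is queried. A successful output on that instance has $c(\mathbf w)\le q_0/2$, so it gives the revealing states stationary mass at least $q_0/4$. We have decided satisfiability in time $2^{o(n_0)}$ if $C$ is large. ∎

For comparison, the lower bound under rETH in [11], for traditional MDPs with linear optimal values, is $\exp(d^{1/4})$ up to logarithmic factors in the exponent.

## 3 Continuous problems

In continuous time the Bellman equation is quadratic in the parameters. This makes the average cost much more informative, and allows us to say where hardness begins.

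### 3.1 Average cost and Fisher information

Consider the dynamics and cost rate

$$d\mathbf x=(\mathbf a(\mathbf x)+B(\mathbf x)\mathbf u)\,dt+C(\mathbf x)\,d\omega,\qquad \ell=q(\mathbf x)+\tfrac12\mathbf u^{\mathsf T}R(\mathbf x)\mathbf u .$$

Put $\Sigma=BR^{-1}B^{\mathsf T}$ and $F=\nabla_{\mathbf x}\mathbf f^{\mathsf T}$. The policies are $\mathbf u=-R^{-1}B^{\mathsf T}F\mathbf w$, with generators $\mathcal L_{\mathbf w}$. The problem is linearly solvable when $CC^{\mathsf T}=\Sigma$. In that case, as shown in [17], the Fisher information is

$$G(\mathbf w)=\int\mu_{\mathbf w}\,F^{\mathsf T}\Sigma F\,d\mathbf x .$$

We assume that each policy has a stationary density with finite $c(\mathbf w)$ and $G(\mathbf w)$, and with $\int\mu_{\mathbf w}\mathcal L_{\mathbf w}[\mathbf f]=0$. We also assume perfect features, meaning that some $v^*=\mathbf w^{*\mathsf T}\mathbf f$ solves the HJB equation

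$$c^*=q+\mathcal L_{\mathbf 0}[v^*]-\tfrac12\nabla v^{*\mathsf T}\Sigma\nabla v^*.\tag{8}$$

**Lemma 6.** *For every $\mathbf w$,*

$$c(\mathbf w)=c^*+\tfrac12(\mathbf w-\mathbf w^*)^{\mathsf T}G(\mathbf w)(\mathbf w-\mathbf w^*).\tag{9}$$

**Proof:** The usual completion of squares in (8) gives

$$\ell+\mathcal L_{\mathbf w}[v^*]=c^*+\tfrac12(\mathbf w-\mathbf w^*)^{\mathsf T}F^{\mathsf T}\Sigma F(\mathbf w-\mathbf w^*).$$

Average over $\mu_{\mathbf w}$. ∎

An *evaluation* of $\mathbf w$ returns $c(\mathbf w)$ and $G(\mathbf w)$ to accuracy $\eta$, the latter in operator norm. Both are stationary averages. We charge time polynomial in $|\mathbf w|$ and $1/\eta$ for an evaluation.

With exact evaluations and unlimited computation, $O(d^2)$ evaluations always suffice, by the optimism argument of [9, 19]. Among the pairs $(c,\mathbf w)$ in a known compact set containing $(c^*,\mathbf w^*)$ that are consistent with all equations (9) seen so far, evaluate one with the least $c$. If $c(\mathbf w)=c$, it is optimal. Otherwise we obtain a new independent linear equation in $(c^*,\mathbf w^*,\mathbf w^*\mathbf w^{*\mathsf T})$. The question is whether the computation can also be made efficient.

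**Example (local minima).** In one dimension take $f(x)=-x$, $q=0$, $C^2=\Sigma$ and $a=-\Sigma x+\Sigma'/2$. Then $w^*=0$ and $\mu_w=\mathcal N(w,1/2)$. Let $\Sigma$ decrease smoothly from 100 on $|x|\le10$ to 1 on $|x|\ge11$. By (9), $c(8)\ge1600$, $c(20)\le400$, and $c(w)\to\infty$ as $w\to\infty$. So there is a spurious local minimum, although $1\le G\le100$ everywhere.

### 3.2 Global optimization when Fisher information grows sublinearly

Suppose that, for known $K\ge1$ and $\alpha\ge0$,

$$|\mathbf w^*|\le K,\qquad|c^*|\le K,\qquad I\preceq G(\mathbf w)\preceq K(1+|\mathbf w|)^\alpha I\quad\text{for all }\mathbf w.\tag{10}$$

When $\mathbf w$ is large and $\alpha<1$, equation (9) is almost linear in the unknown $\mathbf w^*$. We can therefore locate the optimum by evaluating deliberately poor, high-gain policies.

**Theorem 3.** *Fix $\alpha<1$ and assume (10). For a suitable $\lambda=\mathrm{poly}(dK/\varepsilon)$, the following procedure returns an $\varepsilon$-optimal policy in polynomial time, using $O(d\log(dK/\varepsilon))$ evaluations.*

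1. Set $S=I/4$.
2. While $S$ has a unit eigenvector $\mathbf e$ with eigenvalue below $1/2$, evaluate $\lambda\mathbf e$ to accuracy $\lambda^{-2}$, obtaining $\hat c$ and $\hat G$. Record $\mathbf g=\hat G\mathbf e$ and $b=\frac\lambda2\mathbf e^{\mathsf T}\hat G\mathbf e-\hat c/\lambda$, and add $\mathbf g\mathbf g^{\mathsf T}$ to $S$.
3. Return the least-squares solution $\hat{\mathbf w}$ of the recorded equations $\mathbf g^{\mathsf T}\mathbf w=b$.

**Proof:** Take $\lambda\ge2$. With exact evaluations, (9) would give

$$\mathbf g^{\mathsf T}\mathbf w^*-b=\big(c^*+\tfrac12\mathbf w^{*\mathsf T}G(\lambda\mathbf e)\mathbf w^*\big)/\lambda .$$

Including the evaluation errors, $|\mathbf g^{\mathsf T}\mathbf w^*-b|\le5K^3\lambda^{\alpha-1}$.

Since $\mathbf g^{\mathsf T}\mathbf e\ge3/4$, Cauchy–Schwarz gives $\mathbf g^{\mathsf T}S^{-1}\mathbf g\ge(\mathbf g^{\mathsf T}\mathbf e)^2/\mathbf e^{\mathsf T}S\mathbf e>1$. So each iteration at least doubles $\det S$. Since $|\mathbf g|\le3K\lambda$, after $j$ iterations

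$$2^j4^{-d}\le(1+9jK^2\lambda^2)^d,$$

and hence $j=O(d\log(dK\lambda))$. At termination $\sum\mathbf g\mathbf g^{\mathsf T}\succeq I/4$, so

$$|\hat{\mathbf w}-\mathbf w^*|^2\le100\,jK^6\lambda^{2\alpha-2}.$$

A polynomial $\lambda$ makes this at most $\min(1,\varepsilon/(2K^2))$. Then (9) and (10) give $c(\hat{\mathbf w})\le c^*+\varepsilon$. ∎

A lower bound on Fisher information is also used in [12], together with a bound on the approximation error for all policies. Theorem 3 makes no assumption about the cost-to-go of any suboptimal policy. It does not even require $CC^{\mathsf T}=\Sigma$.

### 3.3 Hardness when Fisher information grows linearly

We use the state space $\mathbb R^d$ with

$$\mathbf f(\mathbf x)=-\mathbf x,\qquad\mathbf a=-\Sigma\mathbf x,\qquad B=C=\Sigma^{1/2},\qquad R=I .$$

This problem is linearly solvable. The closed-loop dynamics are

$$d\mathbf x=\Sigma(\mathbf x)(\mathbf w-\mathbf x)\,dt+\Sigma(\mathbf x)^{1/2}d\omega,\tag{11}$$

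and (8) holds with $c^*=0$ when

$$q(\mathbf x)=\tfrac12\mathbf w^{*\mathsf T}\Sigma(\mathbf x)(\mathbf w^*-2\mathbf x).\tag{12}$$

We must choose $\Sigma$ so that (12) can be evaluated without knowing $\mathbf w^*$.

**Moments.** Take a 3-CNF formula in at least 8 variables, with values $\pm1$, having exactly one satisfying assignment $s$. Write $\chi_A(s)=\prod_{i\in A}s_i$. Index the coordinates of $\mathbb R^d$ by the sets $A$ of at most 4 variables, and put $\mathbf w^*=\Lambda\chi(s)$. The scale $\Lambda$ is chosen below.

A vector $y=(y_A)_{|A|\le8}$ defines a moment matrix $\mathbf Y=(y_{A\triangle A'})_{|A|,|A'|\le4}$. It also defines signed measures

$$y_V(\beta)=2^{-|V|}\sum_{A\subset V}y_A\chi_A(\beta)$$

on the blocks $V$ of the dense system. These are consistent, with mass $m(y)=y_\emptyset$. Let $Y$ now be the subspace in which they vanish on assignments violating the block's clause. A *local submatrix* of $\mathbf Y$ is the principal submatrix indexed by the subsets of some 8 variables.

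**Lemma 7.** *There is an absolute constant $\sigma_0>0$ with the following property. Suppose $y\in Y$, $\|y\|_\infty=1$, $m(y)\le\sigma_0$, and each local submatrix has at most one eigenvalue below $-\sigma_0$. Then the measures $y_V$, suitably rescaled, form a $(1/300)$-witness.*

**Proof:** First consider a nonzero vector on 8 variables with $y_A=0$ for $|A|\le1$. Let $S$ be minimal with $y_S\ne0$. Since $2\le|S|\le8$, there are two different ways of splitting $S$ into two possibly empty parts of size at most 4. On these four parts, the moment matrix consists of two blocks $\left(\begin{smallmatrix}0&y_S\\y_S&0\end{smallmatrix}\right)$. Hence the full moment matrix has two negative eigenvalues.

By compactness there is $c_1>0$ such that any vector on 8 variables, of sup norm 1 and with $|y_A|<c_1$ for $|A|\le1$, has a moment matrix with two eigenvalues below $-c_1$. Take $\sigma_0\le c_1/4800$.

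Apply this to 8 variables supporting a largest entry of the given $y$. Some $|y_A|$ with $|A|\le1$ is at least $c_1$, so some block has an entry of magnitude at least $c_1/16$. The submatrix of $\mathbf Y$ on the subsets of a block $V$ has eigenvalues $2^{|V|}y_V(\beta)$. By interlacing, at most one entry of $y_V$ is below $-\sigma_0$. Rescaling gives the claim. ∎

**The diffusion matrix.** Put

$$\xi=2\mathbf x/\Lambda,\qquad\rho=\max(1,\|\xi\|_\infty),\qquad(\tau,z)=(1,\xi)/\rho .$$

Let $\mathcal H$ consist of the coordinate vectors and, for every 8 variables, a rational $\eta_0$-net of the unit sphere in the corresponding coordinates. Here $\eta_0$ is a small constant. We use the positive semidefinite matrices $M_e$ of the two forms

$$\tau\,\mathbf h\mathbf h^{\mathsf T}\qquad\text{and}\qquad\tilde{\mathbf h}\tilde{\mathbf h}^{\mathsf T},\quad\tilde{\mathbf h}=z_A\mathbf h-(\mathbf h^{\mathsf T}z)\mathbf e_A,$$

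for all $\mathbf h\in\mathcal H$ and $|A|\le4$. Define $g_e$ by

$$\langle y,g_e\rangle=\operatorname{trace}(M_e\mathbf Y)-\sum_{|A|\le4}y_A(M_e\xi)_A .$$

The vector $M_e\xi$ equals $\mathbf h(\mathbf h^{\mathsf T}z)$ for the first form and zero for the second. So $g_e$ is a polynomial in $(\tau,z)$. Apply Lemma 3 with $\sigma=\sigma_0/2$, and set

$$\Sigma(\mathbf x)=\rho\sum_er_e(\tau,z)M_e(\tau,z).$$

Every obstruction satisfies the hypotheses of Lemma 7. Indeed, suppose a local submatrix had two eigenvalues below $-\sigma_0$. The span of their eigenvectors contains a unit vector $\mathbf h_1$ orthogonal to $z$. Choose $\mathbf h\in\mathcal H$ within $\eta_0$ of it, so that $\mathbf h^{\mathsf T}z=O(\eta_0)$. Either $\tau=1$ or some $|z_A|=1$. The corresponding matrix gives

$$\langle y,g_e\rangle=\mathbf h_1^{\mathsf T}\mathbf Y\mathbf h_1+O(\eta_0)<-\sigma,$$

a contradiction.

Thus (12) is computable in polynomial time at rational $\mathbf x$. If an obstruction is reported, Lemmas 7 and 2 recover $s$. Otherwise (3), applied to $y_A=\chi_A(s)$, gives $q=\Lambda^2\rho\kappa/2$.

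The coordinate vectors in $\mathcal H$ give $\Sigma\succeq\rho\tau I=I$. Also $\Sigma/\rho$ is polynomially bounded and polynomially Lipschitz in $(\tau,z)$, so $\Sigma$ is polynomially Lipschitz in $\xi$. For a large enough polynomial $\Lambda\ge2$,

$$\|\Sigma(\mathbf x)-\Sigma(\mathbf x')\|_F\le|\mathbf x-\mathbf x'|/(10d).\tag{13}$$

**Mixing.** The Lyapunov function $|\mathbf x-\mathbf w|^2$ shows that (11) does not explode. Let $\nu=\mathcal N(\mathbf w,I/2)$, and let norms be those of $L^2(\nu)$. The generator is

$$\mathcal L_{\mathbf w}=\frac1{2\nu}\operatorname{div}(\nu\Sigma\nabla\,\cdot\,)+\mathbf b^{\mathsf T}\nabla,\qquad\mathbf b=-\tfrac12\operatorname{div}\Sigma,\qquad|\mathbf b|\le1/20 .$$

This is a bounded-drift perturbation of a self-adjoint generator, so densities relative to $\nu$ evolve in $L^2(\nu)$ and obey the usual energy identity [13]. For the difference $\varphi$ of two such densities, the Gaussian Poincaré inequality $2\|\varphi\|^2\le\|\nabla\varphi\|^2$ gives

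$$\tfrac d{dt}\|\varphi\|^2\le-\|\nabla\varphi\|^2+0.1\|\varphi\|\|\nabla\varphi\|\le-\|\varphi\|^2.\tag{14}$$

Hence there is a stationary density in $L^2(\nu)$, approached at a rate independent of $\mathbf w$.

Now start from $\nu$, and write the relative density as $1+\varphi$. The same calculation gives

$$\tfrac d{dt}\|\varphi\|^2\le-0.9\|\nabla\varphi\|^2+0.1\|\nabla\varphi\|,$$

which is negative when $\|\varphi\|\ge0.1$. So $\|\varphi\|\le0.1$ at all times and in the limit. In particular $\mu_{\mathbf w}$ has all moments, and the assumptions of Section 3.1 hold. The mean of $|\mathbf x|$ under $\mu_{\mathbf w}$ is at most $1.1(|\mathbf w|+\sqrt d)$. Together with (13), this gives (10) with $\alpha=1$ and polynomial $K$.

**Evaluations.** It remains to check that evaluations can be simulated, so that they give an algorithm no extra power. Let $|\mathbf w|$ and $1/\eta$ be polynomial. By (14), it is enough to average the cost rate and $\Sigma$ over polynomially many copies of $\mathbf x_T$, with $\mathbf x_0\sim\nu$ and $T=O(\log d)$.

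The path stays in the ball $|\mathbf x-\mathbf w|\le d$ except with exponentially small probability. To see this, apply $\|\varphi\|\le0.1$ and the Gaussian tail at radius $d/2$ on a fine polynomial time grid, and use the polynomial bounds on the coefficients between grid times.

For $\mathbf x$ in this ball and any $\mathbf x'$, (13) shows that the drift $\beta$ of (11) satisfies

$$2(\mathbf x'-\mathbf x)^{\mathsf T}\big(\beta(\mathbf x')-\beta(\mathbf x)\big)+\|C(\mathbf x')-C(\mathbf x)\|_F^2\le0 .$$

Drive an Euler scheme of step $h$ by the same noise, and stop when the true path leaves the ball or the error reaches 1. By Itô's formula and this inequality, the mean squared error grows only through freezing the coefficients within each step. It is therefore at most $\mathrm{poly}(d)\sqrt h$. The cost rate and $\Sigma$ are polynomially bounded and Lipschitz near the ball, so a polynomial number of steps suffices.

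Finally, (9) and $G\succeq I$ show that $c(\mathbf w)\le c^*+1$ forces $|\mathbf w-\mathbf w^*|\le\sqrt2<\Lambda$. The signs of the coordinates $w_{\{i\}}$ then spell out $s$. With [18], we have proved

**Theorem 4.** *Unless NP = RP, no randomized polynomial-time algorithm finds $\mathbf w$ with $c(\mathbf w)\le c^*+1$ for all linearly-solvable diffusions satisfying (8) and (10) with $\alpha=1$. This holds even if the algorithm has both evaluations and programs for the model, $v^*$ is a linear function of the state, and every policy relaxes at the rate (14) from an explicit Gaussian initial density.*

## 4 Summary

Linearity of the Bellman equation, a known model, perfect features and rapid mixing of all parameterized policies do not together make an average-cost LMDP tractable. The passive dynamics can be tuned so that doing nothing satisfies the Bellman equation at every state an efficient algorithm can find. In continuous time, sublinear growth of Fisher information rules this out, and the growth exponent 1 is sharp.

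The lower bounds are worst-case and conditional on standard complexity hypotheses. The discrete cost gap is inverse polynomial, and the nearly tight exponent in Theorem 2 is proved only when the cost is an oracle. The hard dynamics also let each transition rate depend on the whole state, so they do not address models with local interactions. Any general scaling guarantee for LMDP policy search must use some further structure, such as locality, coverage of the optimal policy's states, or the growth condition of Theorem 3.

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazic, C. Szepesvári, and G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. In *International Conference on Machine Learning*, 2019.

[2] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

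[3] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time. In *Symposium on Discrete Algorithms*, 2019.

[4] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[5] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

[6] J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Transactions on Information Theory*, 53, 2007.

[7] D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. In *Conference on Learning Theory*, 2025.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[9] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *International Conference on Machine Learning*, 2017.

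[10] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. In *Conference on Learning Theory*, 2022.

[11] D. Kane, S. Liu,S. Lovett, G. Mahajan, C. Szepesvári, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. In *Conference on Learning Theory*, 2023.

[12] Y. Liu, K. Zhang, T. Başar, and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. In *Advances in Neural Information Processing Systems*, 2020.

[13] Z.-M. Ma and M. Röckner. *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.

[14] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[15] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

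[16] M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

[17] E. Todorov. Policy gradients in linearly-solvable MDPs. In *Advances in Neural Information Processing Systems*, 2010.

[18] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[19] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *Conference on Learning Theory*, 2021.

[20] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg-Landau models. *Letters in Mathematical Physics*, 22, 1991.
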